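# A Short Convergence Proof for Penalty Methods in Bilevel Optimization with Non-Smooth Lower Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Rey, Marques and Chen on value-function penalty methods for bilevel optimization (BLO) with a strongly convex, non-smooth lower level (LL). The theorem gives an $O(1/K)$ stationarity rate and relates minimizers of the penalized problem to the bilevel problem. We derive all of it, including the regularity of the value function, from one elementary inequality about Lipschitz perturbations of a strongly convex function. The proof needs no Danskin-type theorem, no separate inexact-descent lemma, and no external result on penalization. It keeps the original hypotheses and gives smaller constants. A few more lines cover inexact outer proximal steps, with summable errors and no boundedness assumption.

## 1 Introduction

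In BLO, an upper-level (UL) objective $f(x,y)$ is minimized over pairs in which $y$ solves an LL problem parametrized by $x$. Penalty methods drop this constraint and add a multiple of the LL optimality gap to $f$ [2]. Rey, Marques and Chen [1] analyze such a method for strongly convex LL objectives

$$g(x,y)=g_s(x,y)+g_{n,1}(y)+g_{n,2}(y), \tag{1}$$

in which only $g_s$ is smooth. Their main result [1, Thm. 2] rests on three separate analyses: sensitivity of the LL value, descent under gradient errors, and the relation between penalized and constrained minimizers.

**This paper.** Each of the three analyses asks what happens to the minimizer of a strongly convex function when a Lipschitz function is added to it. Moving $x$ to $x'$ adds $g_s(x',\cdot)-g_s(x,\cdot)$ to the LL objective. A gradient error $e$ adds $\langle e,\cdot\rangle$ to the proximal-gradient model. Penalization with weight $\gamma$ adds $f(x,\cdot)/\gamma$ to the LL objective. Lemma 1, which follows directly from the definition of strong convexity, handles all three.

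### 1.1 Contributions

- **A proof from one inequality.** We prove every assertion of [1, Thm. 2] (Theorem 2) and the regularity result [1, Thm. 1] behind it (Theorem 1). Besides calculus, we use only the three textbook facts in Section 2.3. Table 1 shows what is removed.
- **Smaller constants.** The two terms of the rate shrink by factors $8/3$ and $38/3$. The bound on the LL gap at a penalized minimizer shrinks by a factor $4$.
- **Weaker conditions for an inexact outer prox.** Prox errors $\delta_k$ need only satisfy $\sum_k\delta_k<\infty$ (Proposition 1). The earlier result [1, Prop. 1] requires $\sum_k\sqrt{\delta_k}<\infty$ and bounded prox points.

**Table 1:** The two proofs compared.

| Component | Proof in [1] | Proof here |
|---|---|---|
| Regularity of the value function | Two mean-value points, a quadratic inequality, and a cited Danskin-type theorem | One two-sided bound, (13) |
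| Descent with an inexact gradient | A five-step lemma using subgradients, nonexpansiveness and two Young-type estimates | One chain of three inequalities, (14) |
| LL gap at penalized minimizers | Separate local and global results cited from [2], with a reduction for indicators | One use of Lemma 1(b), (15) |

### 1.2 Related work

**Penalty / value-function BLO.** The problem class, the algorithm and the theorem are due to [1], which contains the only earlier proof we know of. The penalty framework comes from Shen and Chen, and from its extended version with Xiao [2]. They prove the global and local correspondences separately [2, Thms. 1 and 2]; the local one assumes a continuous penalty and has a case for convex penalties. The closing comparison in Step 4 of Appendix B and the Lipschitz case of Step 5 follow their arguments [2, Thm. 1 and Lemma 1].

**Inexact proximal methods.** Measuring the error of a step in the value of a strongly convex upper model is the approach of Drusvyatskiy and Paquette [3, Thm. 5.2], the closest precedent for our descent argument. Zheng, Li and Li [4, Lemma 3] apply it to a gradient penalty for smooth LLs. Both results take the model error as given. Here Lemma 1 derives it from the gradient error. Gradient errors are also treated by Reddi et al. [5], whose general rates require stepsizes below $1/(2L)$, whereas the present theorem needs $1/L$.

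**Stability of minimizers.** Lemma 1 is classical in substance. Part (a) is quadratic growth [6, Thm. 5.25], and part (b) is a derivative-free form of the Polyak–Łojasiewicz inequality for strongly convex functions (see [7]). Comparing two minimizers through the Lipschitz constant of the difference of their objectives is a device from Bonnans and Shapiro [8, Prop. 4.32]. Relatives of Theorem 1 appear in [9, Lemma B.7] and [10, Lemma A.5]. Our contribution is the reduction of the whole theorem to this one tool.

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean, $\iota_{\mathcal C}$ is the indicator of $\mathcal C$, and $\operatorname{prox}_{\alpha r}(q)$ is the minimizer of $\frac12\|\cdot-q\|^2+\alpha r$. A function $\phi:\mathbb R^d\to(-\infty,+\infty]$ is $\sigma$-strongly convex, with $\sigma>0$, if

$$\phi\big((1-t)u+tw\big)\le(1-t)\phi(u)+t\phi(w)-\tfrac\sigma2t(1-t)\|w-u\|^2$$

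for all $u,w\in\operatorname{dom}\phi$ and $t\in[0,1]$. Minimizers, local or global, are understood to have finite value. Optimal values are infima. Differentiability on a convex set is meant relative to that set.

## 2 Problem formulation and preliminaries

### 2.1 Bilevel problem and value-function penalty

Let $\mathcal Z=\mathcal X\times\mathcal Y\subseteq\mathbb R^n\times\mathbb R^m$ and write $z=(x,y)$. In (1), the terms $g_{n,1},g_{n,2}$ are proper, closed and convex, and their sum is finite somewhere on $\mathcal Y$. Either may be an indicator. The bilevel problem is

$$f^*:=\inf_{x\in\mathcal X}f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathcal Y}g(x,y). \tag{2}$$

Define the value function $v(x):=g(x,y^*(x))$ and the gap $p(x,y):=g(x,y)-v(x)$, which is nonnegative on $\mathcal Z$. For $\gamma>0$ and $\epsilon\ge0$, the penalized and relaxed problems are

$$\min_{z\in\mathcal Z}\ F_\gamma(z):=f(z)+\gamma p(z), \tag{3}$$

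$$\min_{z\in\mathcal Z}\ f(z)\quad\text{s.t.}\quad p(z)\le\epsilon. \tag{4}$$

**Definition 1** ([1, 2]). A problem with optimal value $f^*_\epsilon$ is an *$\epsilon$-approximate problem* of (2) if there is $\rho>0$ such that (i) its feasible points lie in $\mathcal Z$ and satisfy $\|y-y^*(x)\|^2\le\rho\epsilon$, and (ii) $|f^*-f^*_\epsilon|\le L_c\sqrt{\rho\epsilon}$, with $L_c$ as in AS1 below.

For $\epsilon=0$, problem (4) is the bilevel problem itself, which meets (i) and (ii) for every tolerance.

### 2.2 Standing assumptions

We keep the assumptions of [1] and their numbering.

**AS1.** The functions $f(x,\cdot)$, $x\in\mathcal X$, are $L_c$-Lipschitz, with $L_c>0$, on a bounded region that contains the LL solutions, their estimates and the $y$-iterates.

**AS2.** The functions $g(x,\cdot)$, $x\in\mathcal X$, are $\sigma_g$-strongly convex on $\mathcal Y$. We set $\mu:=2/\sigma_g$.

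**AS3.** The gradients $\nabla f$ and $\nabla g_s$ are Lipschitz on $\mathcal Z$, with constants $L_f$ and $L_g$.

**AS4.** Both $\mathcal X$ and $\mathcal Y$ are nonempty, closed and convex.

**AS5.** On $\mathcal Z$, $\ \|\nabla_xg_s(x,y)-\nabla_xg_s(x',y')\|\le L_x(\|x-x'\|+\|y-y'\|)$.

### 2.3 Textbook facts

We use the following facts [6, Chs. 5 and 6].

- **(F1)** A proper, closed, strongly convex function has exactly one minimizer. Hence $y^*(x)$ and the proximal points below are well defined.
- **(F2)** If $\nabla\psi$ is $L$-Lipschitz on a convex set containing $z$ and $u$, then
$$|\psi(u)-\psi(z)-\langle\nabla\psi(z),u-z\rangle|\le\tfrac L2\|u-z\|^2. \tag{5}$$
- **(F3)** For proper closed convex $r$ and $\alpha>0$, the map $\operatorname{prox}_{\alpha r}$ is continuous, and $u=\operatorname{prox}_{\alpha r}(q)$ if and only if $q-u\in\alpha\,\partial r(u)$.

## 3 Value-function regularity

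We begin with the inequality from which the other results follow.

**Lemma 1** (Perturbed growth). *Let $\phi$ be $\sigma$-strongly convex, let $h:\operatorname{dom}\phi\to\mathbb R$, and let $u$ be a local minimizer of $\phi+h$ on $\operatorname{dom}\phi$. If $h$ is $\lambda$-Lipschitz near $u$, then*

$$\phi(u)+\tfrac\sigma2\|w-u\|^2\le\phi(w)+\lambda\|w-u\|\qquad\text{for all }w. \tag{6}$$

*In particular:*

*(a) if $u$ minimizes $\phi$, then $\phi(w)\ge\phi(u)+\frac\sigma2\|w-u\|^2$ for all $w$;*

*(b) in general, $\phi(u)\le\inf\phi+\lambda^2/(2\sigma)$.*

*Proof.* We may assume $w\in\operatorname{dom}\phi$. Put $s=\|w-u\|$. For small $t>0$, local minimality and then strong convexity give

$$\phi(u)\le\phi\big((1-t)u+tw\big)+\lambda ts\le(1-t)\phi(u)+t\phi(w)-\tfrac\sigma2t(1-t)s^2+\lambda ts .$$

Subtract $(1-t)\phi(u)$, divide by $t$, and let $t\downarrow0$ to obtain (6). Part (a) is the case $h=0$, $\lambda=0$. Part (b) follows from $\lambda s-\frac\sigma2s^2\le\lambda^2/(2\sigma)$. $\square$

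For $\phi=g(x,\cdot)+\iota_{\mathcal Y}$, part (a) reads

$$\|y-y^*(x)\|^2\le\mu\,p(x,y)\qquad\text{for all }(x,y)\in\mathcal Z. \tag{7}$$

**Theorem 1** (Regularity). *Under AS2–AS5, the map $y^*$ is $(L_x/\sigma_g)$-Lipschitz on $\mathcal X$. The function $v$ is differentiable on $\mathcal X$, and its gradient $\nabla v(x)=\nabla_xg_s(x,y^*(x))$ is Lipschitz with constant $L_x(1+L_x/\sigma_g)$.*

*Proof.* See Appendix A. $\square$

From now on, $L_v$ denotes *any* Lipschitz constant of $\nabla v$. This includes the choice $L_v=L_x(1+L_S)$ of [1], because there $L_S=\big(L_x+\sqrt{L_x^2+2\sigma_gL_x}\big)/\sigma_g\ge L_x/\sigma_g$.

## 4 Single-loop penalty algorithm

On $\mathcal Z$ we have $F_\gamma=\bar F_\gamma+r$, where

$$\bar F_\gamma:=f+\gamma(g_s-v),\qquad r:=\gamma(g_{n,1}+g_{n,2})+\iota_{\mathcal Z}.$$

The function $r$ is proper, closed and convex. By Theorem 1, $\nabla\bar F_\gamma$ is Lipschitz on $\mathcal Z$ with constant $L:=L_f+\gamma(L_g+L_v)$. The method evaluates this gradient with an estimate in place of $y^*(x)$.

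> **Algorithm 1** (Rey, Marques and Chen [1]). Choose $z^1\in\mathcal Z$ and a stepsize $\alpha>0$. For $k=1,2,\dots$:
>
> 1. Obtain from an inner solver a point $\hat y^{k+1}\in\mathcal Y$ with $p(x^k,\hat y^{k+1})\le\epsilon_k$.
> 2. Form
> $$\widehat\nabla^k:=\nabla f(z^k)+\gamma\nabla g_s(z^k)-\gamma\big(\nabla_xg_s(x^k,\hat y^{k+1}),\,0\big). \tag{8}$$
> 3. Set $z^{k+1}:=\operatorname{prox}_{\alpha r}(z^k-\alpha\widehat\nabla^k)$.

Stationarity is measured by the exact proximal-gradient mapping

$$G_\gamma(z):=\alpha^{-1}\Big(z-\operatorname{prox}_{\alpha r}\big(z-\alpha\nabla\bar F_\gamma(z)\big)\Big).$$

## 5 Convergence analysis

**Theorem 2** (Stationarity rate and bilevel approximation). *Assume AS1–AS5 and $F_\gamma^{\inf}:=\inf_{\mathcal Z}F_\gamma>-\infty$. Run Algorithm 1 with $0<\alpha\le1/L$.*

*(a) For every $K\ge1$,*

$$\frac1K\sum_{k=1}^K\|G_\gamma(z^k)\|^2\le\frac{2\big(F_\gamma(z^1)-F_\gamma^{\inf}\big)}{\alpha K}+\frac{\gamma^2L_x^2\mu}{K}\sum_{k=1}^K\epsilon_k. \tag{9}$$

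*In particular, if $\epsilon_k\le c/(\alpha\gamma k)^2$, then*

$$\frac1K\sum_{k=1}^K\|G_\gamma(z^k)\|^2\le\frac{2\big(F_\gamma(z^1)-F_\gamma^{\inf}\big)}{\alpha K}+\frac{c\,\pi^2L_x^2\mu}{6\alpha^2K}. \tag{10}$$

*(b) If $\sum_k\epsilon_k<\infty$, every accumulation point $z^*$ of $(z^k)$ satisfies $0\in\nabla\bar F_\gamma(z^*)+\partial r(z^*)$.*

*(c) Let $\gamma\ge L_c\sqrt{\mu/\delta}$ with $\delta>0$. Let $z^\circ=(x^\circ,y^\circ)$ be a local (respectively, global) minimizer of (3), with $f(x^\circ,\cdot)$ being $L_c$-Lipschitz near $y^\circ$ in $\mathcal Y$. Then $\epsilon:=p(z^\circ)\le\delta/4$, and $z^\circ$ is a local (respectively, global) solution of (4), which is an $\epsilon$-approximate problem of (2). If every $f(x,\cdot)$ is $L_c$-Lipschitz on all of $\mathcal Y$, one may take $\rho=\mu$ in Definition 1.*

*Proof.* See Appendix B. $\square$

**Remark 1** (Comparison with [1]). The bound in [1, Thm. 2] is (10) with the coefficients $2$ and $1$ of its two terms replaced by $1/c_1=16/3$ and $c_2/c_1=38/3$. That theorem asserts stationarity when the whole sequence converges, and it gives $\epsilon\le\delta$. It is therefore contained in Theorem 2. Inserting $\epsilon_k\le c/(\alpha\gamma^2k^2)$ into (9) also yields the rate of [1, Thm. 5].

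**Inexact outer prox.** Suppose now that step 3 returns only a point $z^{k+1}$ with

$$Q_k(z^{k+1})\le\min Q_k+\delta_k,\qquad Q_k(u):=\tfrac12\|u-z^k+\alpha\widehat\nabla^k\|^2+\alpha r(u). \tag{11}$$

**Proposition 1** (Rate under inexact outer prox). *In the setting of Theorem 2, with step 3 replaced by (11),*

$$\frac1K\sum_{k=1}^K\|G_\gamma(z^k)\|^2\le\frac{2\big(F_\gamma(z^1)-F_\gamma^{\inf}\big)}{\alpha K}+\frac4K\sum_{k=1}^K\Big(\gamma^2L_x^2\mu\,\epsilon_k+\frac{\delta_k}{\alpha^2}\Big). \tag{12}$$

*Proof.* See Appendix C. $\square$

Since $4<38/3$ and $\sum_k\delta_k\le(\sum_k\sqrt{\delta_k})^2$, this implies [1, Prop. 1].

## 6 Concluding remarks

The smoothness of the value function, the tolerance of the method to inexact LL solves, and the accuracy of the penalty all follow from inequality (6). Because (6) involves function values only, non-smooth terms and constraints need no separate treatment.

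**Limitations.** As in [1], the rate concerns stationarity for the penalized problem, and the non-smooth terms may not depend on $x$. The inner solver enters the theorem only through $\epsilon_k$. We have not revisited the cost of reaching that accuracy, which is studied in [1, Sec. 6].

## References

[1] S. Rey, A. G. Marques, and T. Chen. Single-loop penalty methods for bilevel optimization with non-smooth constrained lower levels. Manuscript.

[2] H. Shen, Q. Xiao, and T. Chen. On penalty-based bilevel gradient descent method. arXiv:2302.05185. Conference version by H. Shen and T. Chen, *ICML*, 2023. Result numbers refer to the extended version.

[3] D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Mathematical Programming*, 178:503–558, 2019. arXiv:1605.00125.

[4] Y. Zheng, J. Li, and Q. Li. Exact-penalty prox-linear methods for bilevel optimization with $\ell_1$ lower-level gradient penalty. arXiv:2606.01055, 2026.

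[5] S. J. Reddi, S. Sra, B. Póczos, and A. Smola. Fast stochastic methods for nonsmooth nonconvex optimization. arXiv:1605.06900, 2016.

[6] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[7] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

[8] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[9] J. Mairal. Optimization with first-order surrogate functions. *ICML*, 2013. arXiv:1305.3120.

[10] M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, and M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019.

## A Proof of Theorem 1

Fix $x,x'\in\mathcal X$. Put $d=x'-x$, $y=y^*(x)$, $y'=y^*(x')$ and $s=\|y'-y\|$. On $\mathcal Y$ we have $g(x',\cdot)=g(x,\cdot)+h$, where

$$h(w):=g_s(x',w)-g_s(x,w)=\int_0^1\langle\nabla_xg_s(x+td,w),d\rangle\,dt .$$

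By AS5, $h$ is $L_x\|d\|$-Lipschitz, and $h(y)$ is within $\frac{L_x}2\|d\|^2$ of $\langle\nabla_xg_s(x,y),d\rangle$.

Since $g(x,y')=v(x')-h(y')$ and $g(x',y)=v(x)+h(y)$, inequality (7) at $(x,y')$ and at $(x',y)$ gives

$$h(y')+\tfrac{\sigma_g}2s^2\ \le\ v(x')-v(x)\ \le\ h(y)-\tfrac{\sigma_g}2s^2. \tag{13}$$

Comparing the two ends, $\sigma_gs^2\le h(y)-h(y')\le L_x\|d\|s$. Hence $s\le(L_x/\sigma_g)\|d\|$.

The middle term of (13) lies between $h(y')$ and $h(y)$, so it is within $L_x\|d\|s$ of $h(y)$. Therefore

$$\big|v(x')-v(x)-\langle\nabla_xg_s(x,y),d\rangle\big|\le\Big(\frac{L_x}2+\frac{L_x^2}{\sigma_g}\Big)\|d\|^2 .$$

This proves differentiability and the gradient formula. Finally, AS5 gives

$$\|\nabla v(x')-\nabla v(x)\|\le L_x(\|d\|+s)\le L_x(1+L_x/\sigma_g)\|d\|.\qquad\square$$

## B Proof of Theorem 2

**Step 1: one iteration.** Put $e^k:=\widehat\nabla^k-\nabla\bar F_\gamma(z^k)$, and consider the $(1/\alpha)$-strongly convex model

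$$M_k(u):=\bar F_\gamma(z^k)+\langle\nabla\bar F_\gamma(z^k),u-z^k\rangle+\tfrac1{2\alpha}\|u-z^k\|^2+r(u).$$

Completing the square shows that $\bar z^{k+1}:=z^k-\alpha G_\gamma(z^k)$ minimizes $M_k$, and that $z^{k+1}$ minimizes $M_k+\langle e^k,\cdot\rangle$. Hence

$$F_\gamma(z^{k+1})\ \le\ M_k(z^{k+1})\ \le\ M_k(\bar z^{k+1})+\tfrac\alpha2\|e^k\|^2\ \le\ F_\gamma(z^k)-\tfrac\alpha2\|G_\gamma(z^k)\|^2+\tfrac\alpha2\|e^k\|^2. \tag{14}$$

The first inequality is (5) with $L\le1/\alpha$. The second is Lemma 1(b) with $h=\langle e^k,\cdot\rangle$. The third is Lemma 1(a) with $w=z^k$, since $M_k(z^k)=F_\gamma(z^k)$.

**Step 2: the rate.** By (8), Theorem 1, AS5 and (7),

$$\|e^k\|^2\le\gamma^2L_x^2\|\hat y^{k+1}-y^*(x^k)\|^2\le\gamma^2L_x^2\mu\,\epsilon_k .$$

For $k\ge2$ we have $z^k\in\operatorname{dom}r$, so $F_\gamma(z^k)$ is finite. If $F_\gamma(z^1)=+\infty$, then (9) is trivial. Otherwise, sum (14) over $k\le K$, use $F_\gamma(z^{K+1})\ge F_\gamma^{\inf}$, and divide by $\alpha K/2$. This gives (9), and $\sum_kk^{-2}=\pi^2/6$ gives (10).

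**Step 3: accumulation points.** If $\sum_k\epsilon_k<\infty$, summing (14) from $k=2$ shows that $\sum_k\|G_\gamma(z^k)\|^2<\infty$. By (F3), $G_\gamma$ is continuous on the closed set $\mathcal Z$, so it vanishes at every accumulation point $z^*$. By (F3) again, $-\nabla\bar F_\gamma(z^*)\in\partial r(z^*)$. This proves (b).

**Step 4: penalized minimizers.** The point $y^\circ$ locally minimizes $\phi+h$, where $\phi=g(x^\circ,\cdot)+\iota_{\mathcal Y}$ and $h=f(x^\circ,\cdot)/\gamma$. Lemma 1(b) with $\lambda=L_c/\gamma$ gives

$$\epsilon=p(z^\circ)\le\frac{L_c^2}{2\sigma_g\gamma^2}=\frac{\mu L_c^2}{4\gamma^2}\le\frac\delta4. \tag{15}$$

The point $z^\circ$ is feasible for (4). Any feasible $z$ with $F_\gamma(z)\ge F_\gamma(z^\circ)$ satisfies

$$f(z)\ge f(z^\circ)+\gamma\big(\epsilon-p(z)\big)\ge f(z^\circ).$$

Thus local or global minimality passes from (3) to (4).

**Step 5: problem (4) satisfies Definition 1.** The case $\epsilon=0$ was noted after the definition, so let $\epsilon>0$. By (7), condition (i) holds for every $\rho\ge\mu$.

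Every pair $(x,y^*(x))$ is feasible for (4), and $f\ge F_\gamma-\gamma\epsilon$ on the feasible set. Hence $F_\gamma^{\inf}-\gamma\epsilon\le f^*_\epsilon\le f^*<\infty$, so (ii) holds for large enough $\rho$.

If every $f(x,\cdot)$ is $L_c$-Lipschitz on $\mathcal Y$, then by (7) each feasible point satisfies

$$f(x,y)\ge f(x,y^*(x))-L_c\sqrt{\mu\epsilon}\ge f^*-L_c\sqrt{\mu\epsilon}.$$

So (ii) holds with $\rho=\mu$. This proves (c). $\square$

**Remark 2** (An explicit bound in the local case). Like [1, Thm. 2], the local statement leaves $\rho$ unspecified. It becomes explicit if the region in AS1 contains a neighborhood in $\mathcal Y$ of each $y^*(x)$. In that case $\langle\nabla_yf(x,y^*(x)),y-y^*(x)\rangle\ge-L_c\|y-y^*(x)\|$ on $\mathcal Z$, and (5) and (7) give

$$0\le f^*-f^*_\epsilon\le L_c\sqrt{\mu\epsilon}+\tfrac12L_f\mu\epsilon .$$

## C Proof of Proposition 1

Keep the notation of Appendix B. By (11), $z^{k+1}\in\operatorname{dom}r$. Put $E=M_k(z^{k+1})-M_k(\bar z^{k+1})$ and $s=\|z^{k+1}-\bar z^{k+1}\|$.

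The functions $Q_k/\alpha$ and $M_k+\langle e^k,\cdot\rangle$ differ by a constant, so (11) gives $E\le\|e^k\|s+\delta_k/\alpha$. Lemma 1(a) gives $s^2/(2\alpha)\le E$. Consequently

$$E\le2E-\frac{s^2}{2\alpha}\le2\|e^k\|s-\frac{s^2}{2\alpha}+\frac{2\delta_k}\alpha\le2\alpha\|e^k\|^2+\frac{2\delta_k}\alpha .$$

Use this in place of the middle inequality of (14), and sum as in Step 2 to obtain (12). $\square$
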